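\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks[3]
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\T}{^{\top}}
\newcommand{\bI}{\mathbf{I}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\begin{frontmatter}

\title{The null law of Wald's score test on large dimensional covariance matrices under fourth-moment conditions alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Wald's score tests of $H_0:\Sigma=\Sigma_0$ and of sphericity when $p/n\to q\in(0,1)$, with no model for the dependence between coordinates. We assume that the projections of the standardized observation $\xi$ have bounded fourth moments, and that $(|\xi|^2-p)^2/p$ and $(\xi_1\T\xi_2)^4/p^2$ are uniformly integrable. General quadratic forms in $\xi$ need not concentrate. Under these conditions we find the asymptotic null law of Wald's statistic and, for any $q\in(0,\infty)$, of every smooth linear spectral statistic. It is the law of an explicit quadratic polynomial in Gaussian variables. Wald's statistic is asymptotically normal if and only if $\|\Cov(\mathrm{vec}\,\xi\xi\T)\|=o(p)$. The law can be estimated from the data. This gives tests of asymptotically exact size over the whole class, within which the limiting size of the existing corrected Wald test can be arbitrarily close to one.
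\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Int}

Let $x_1,\dots,x_n$ be i.i.d.\ real $p$-vectors with unknown mean $\mu$ and covariance matrix $\Sigma$. For a given positive definite $\Sigma_0$, consider
\begin{equation}
H_0:\Sigma=\Sigma_0\quad\text{against}\quad H_1:\Sigma\ne\Sigma_0.\label{H0}
\end{equation}
The classical $\chi^2$ approximations fail when $p$ is proportional to $n$. Bai et al.\ (2009) corrected the likelihood ratio test, Jiang (2015) corrected Rao's score test, and Jiang and Zhang (2016) corrected Wald's score test with the aim of freeing it from restrictions on the population. These corrections rest on the CLT for LSS (linear spectral statistics) of Bai and Silverstein (2004) and its extensions; see also Zheng et al.\ (2015) and Najim and Yao (2016). They therefore require the coordinates of $\xi=\Sigma^{-1/2}(x-\mu)$ to be \emph{independent}. The hypothesis (\ref{H0}) only makes them uncorrelated.

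Several results go beyond independence. Gaussian limits were obtained by Gu\'edon et al.\ (2013) for a class of isotropic vectors, by Hu et al.\ (2019) for elliptical populations, and by Yin and Zhou (2026) under general moment conditions on quadratic forms. These works rely on the concentration of $\xi\T A\xi$ for general matrices $A$, as does the extension of the Mar\v{c}enko--Pastur law by Bai and Zhou (2008). Scale mixtures and tensor products were treated, on larger scales of fluctuation, by Li and Yao (2018) and Lytova (2018). Concentration of quadratic forms already fails for a mixture of two normal populations. It is known not to be necessary for the Mar\v{c}enko--Pastur law; see Yaskov (2016) and the example of Adamczak discussed there.

In this paper the only quadratic form assumed to concentrate is $|\xi|^2$. Under the fourth-moment conditions of Assumption~\ref{A} we prove the following.
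\begin{itemize}
\item Under $H_0$, every smooth LSS has an explicit asymptotic law, which is in general not normal. Moreover, no eigenvalue separates from the Mar\v{c}enko--Pastur support (Theorem~\ref{LSS}).
\item This law can be estimated. For $0<q<1$ this yields Wald tests of (\ref{H0}) and of sphericity with asymptotically exact size (Theorems~\ref{Plug} and~\ref{Wald}, Corollary~\ref{Sph}).
\item There are simple necessary and sufficient conditions for Wald's statistic to be asymptotically normal, and for the correction of Jiang and Zhang to be valid (Corollary~\ref{Iff}).
\end{itemize}
The statement on extreme eigenvalues is a version, in probability, of the theorem of Bai and Yin (1993). Chafa\"{\i} and Tikhomirov (2018) obtained such results for dependent coordinates under tail conditions on projections of every rank.

The proof starts from the fact that the expected characteristic polynomial is the same Laguerre polynomial for all isotropic populations (see Marcus et al., 2014). We compute the entire Hoeffding decomposition of the characteristic polynomial and pass to Wiener chaos, following Dynkin and Mandelbaum (1983) and the contraction method of Nualart and Peccati (2005). Expansions of characteristic polynomials were used for non-Hermitian matrices by Bordenave et al.\ (2022). The passage to smooth functions and extreme eigenvalues follows ideas of Haagerup and Thorbj{\o}rnsen (2005) and Chen et al.\ (2024). The Gaussian part of our limit resembles that of Hachem et al.\ (2008) for independent entries with a variance profile.

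Section~\ref{Pre} gives the assumptions and the limit theorem for LSS. Section~\ref{New} constructs the tests. Section~\ref{Ex} compares the old and new calibrations on examples, and Section~\ref{Con} concludes. The limit theorem is proved in the Appendix.

\section{Preliminary}\label{Pre}

Let $\xi_i=\Sigma^{-1/2}(x_i-\mu)$. Their common law, that of $\xi$, may depend on $n$. We use the following notation.
\begin{itemize}
\item $S_n=n^{-1}\sum_i\xi_i\xi_i\T$ and $\widehat S_n=(n-1)^{-1}\sum_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)\T$.
\item $q_n=p/n$ and $\hat q_n=p/(n-1)$.
\item $F^q(f)$ is the integral of $f$ under the Mar\v{c}enko--Pastur law of index $q$, and $\mathcal I_q=[(1-\sqrt q)^2,(1+\sqrt q)^2]$.
\item $G_n(f)=\tr f(S_n)-pF^{q_n}(f)$ and $\widehat G_n(f)=\tr f(\widehat S_n)-pF^{\hat q_n}(f)$.
\item $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ are the operator, Hilbert--Schmidt and $L^2$ norms.
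\item $X_n\approx Y_n$ means that the bounded Lipschitz distance between the two laws tends to zero.
\end{itemize}
For $x,y\in\mathbb R^p$ put
\[
g(x)=\frac{|x|^2-p}{\sqrt p},\qquad K(x,y)=\frac{(x\T y)^2}{p}.
\]

\begin{assumption}\label{A}
We have $p/n\to q\in(0,\infty)$, $\E\xi=0$, $\E\xi\xi\T=\bI$, and
\begin{itemize}
\item[(A1)] $\E(u\T\xi)^4\le C_0$ for all unit vectors $u$ and all $n$;
\item[(A2)] $g(\xi_1)^2$ and $K(\xi_1,\xi_2)^2$ are uniformly integrable over $n$.
\end{itemize}
\end{assumption}

Condition (A1) already gives $\E K^2\le C_0^2$. Since $\Var(\tr S_n)=q_n\E g^2$, a bound on $\E g^2$ is necessary for even the simplest LSS to have bounded variance. Both conditions hold if, for some $\varepsilon>0$,
\begin{equation}
\sup_{|u|=1}\E|u\T\xi|^{4+\varepsilon}+\E|g(\xi)|^{2+\varepsilon}\le C.\label{suff}
\end{equation}
They also hold for i.i.d.\ coordinates from a fixed law with finite fourth moment, as one sees by splitting each coordinate into a bounded part and a part that is small in $L^4$.

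Let $\mathcal H$ be the subspace of $L^2$ spanned by the entries of $\xi\xi\T-\bI$. It contains $g$. Let $H$ be the integral operator on $\mathcal H$ with kernel
\begin{equation}
h(x,y)=\frac1p\tr\{(xx\T-\bI)(yy\T-\bI)\}=K(x,y)-1-\frac{g(x)+g(y)}{\sqrt p}.\label{h}
\end{equation}
It is nonnegative definite and has the same nonzero eigenvalues as the matrix $p^{-1}\Cov(\mathrm{vec}\,\xi\xi\T)$.

\begin{lemma}\label{basic}
Under Assumption~\ref{A}, $\|H\|\le1+O(p^{-1/2})$. If $\mathcal K$ is the operator on $L^2$ with kernel $K$, then $\tr\mathcal K^k=1+\tr H^k+o(1)$ for each $k\ge2$. In particular, $\tr H^2=\E K^2-1+o(1)$ is bounded.
\end{lemma}

\begin{proof}
For symmetric $A$ with $\|A\|_F=1$, condition (A1) gives $\|\xi\T A^2\xi\|_2\le\sqrt{C_0}$. Hence
\[
\E(\xi\T A\xi)^2\le\E\{|\xi|^2\,\xi\T A^2\xi\}\le p+\sqrt{pC_0\E g^2},
\]
which is the first claim. By (\ref{h}), $\mathcal K$ is within $O(p^{-1/2})$, in Hilbert--Schmidt norm, of the orthogonal sum of $H$ and the projection on constants. This gives the rest.
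\end{proof}

\subsection{Limit theorem for LSS with dependent coordinates}

For $f$ smooth near $\mathcal I_q$ and $|\lambda|\le1$, define
\[
a_k=\frac1\pi\int_0^\pi f(1+q+2\sqrt q\cos\theta)\cos k\theta\,d\theta,
\]
\[
A(\lambda)=\sum_{l\ge0}(2l+1)a_{2l+1}\lambda^l,\qquad
B(\lambda)=\sum_{l\ge1}l\,a_{2l}\lambda^{l-1}.
\]
The next definition will be applied both to $(H,g)$ and to its estimate.

\begin{definition}\label{Ldef}
Let $H$ be a symmetric operator on a finite dimensional Euclidean space, and let $g$ be a vector in that space. Let $g_j$ be the coordinates of $g$ in an orthonormal eigenbasis. Let $\lambda_j$ be the point of $[-1,1]$ nearest to the $j$th eigenvalue, and put $s_k=\sum_j|\lambda_j|^k$. With independent variables $Z_j\sim N(0,1)$ and $N_k\sim N(0,2k(1+s_k))$, set
\begin{equation}
L(f;H,g)=\mu_H(f)+\sum_j\big\{g_jA(\lambda_j)Z_j+\lambda_jB(\lambda_j)(Z_j^2-1)\big\}+\sum_{k\ge3}a_kN_k,\label{L}
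\end{equation}
where
\[
\mu_H(f)=\sum_jg_j^2B(\lambda_j)-a_2+a_4(s_2-1)+\sum_{l\ge3}a_{2l}\{1+(l+1)s_l\}.
\]
\end{definition}

This variable is linear in $f$. Since $|A|$ and $|B|$ are at most $\sum_kk|a_k|$, and $s_k\le s_2$ for $k\ge2$,
\begin{equation}
\|L(f;H,g)\|_2\le C\Big(1+s_2+\sum_jg_j^2\Big)\sum_{k\ge1}k|a_k|.\label{Lbound}
\end{equation}
Three integrations by parts give $\sum_kk|a_k|\le C\|f\|_{C^3(\mathcal I_q)}$.

\begin{theorem}\label{LSS}
Suppose that Assumption~\ref{A} holds, and let $f\in C^\infty(\mathbb R)$.
\begin{itemize}
\item[(i)] $G_n(f)\approx L(f;H,g)$.
\item[(ii)] $\widehat G_n(f)-G_n(f)\to0$ in probability.
\item[(iii)] With probability tending to one, any fixed neighbourhood of $\mathcal I_q$ contains the $\min(p,n)$ largest eigenvalues of $S_n$ and the $\min(p,n-1)$ largest eigenvalues of $\widehat S_n$.
\end{itemize}
\end{theorem}

By linearity, (i) holds jointly for finitely many functions. By (iii), when $q<1$ it is enough that $f$ be smooth near $\mathcal I_q$. To estimate the law (\ref{L}) we need a continuity property.

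\begin{lemma}\label{cont}
Consider a sequence of pairs $(H,g)$ as in Definition~\ref{Ldef}. Suppose that $\tr H^{k+2}$ and $\langle g,H^kg\rangle$ converge for every $k\ge0$. Then $L(f;H,g)$ converges in law, and the limit depends on the sequence only through these limits.
\end{lemma}

\begin{proof}
Let $\nu$ put mass $\lambda^2$ at each eigenvalue $\lambda$ of $H$, and let $\omega$ put mass $g_j^2$ at the $j$th eigenvalue. These measures live on a fixed compact interval and their moments converge, so they converge weakly. With $b_j=\lambda_jB(\lambda_j)$,
\begin{align*}
\log\E e^{i\theta L}={}&i\theta\mu_H(f)-\theta^2\sum_{k\ge3}ka_k^2(1+s_k)\\
&-\sum_j\Big\{\frac12\log(1-2i\theta b_j)+i\theta b_j+\frac{\theta^2g_j^2A(\lambda_j)^2}{2(1-2i\theta b_j)}\Big\}.
\end{align*}
For fixed $\theta$ this is a constant plus integrals of fixed continuous functions against $\nu$ and $\omega$. Tightness follows from (\ref{Lbound}).
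\end{proof}

\section{The Proposed Testing Statistics}\label{New}

Put $y_i=\Sigma_0^{-1/2}(x_i-\bar x)$. Define an $n\times n$ matrix $\widehat H$ and a vector $\hat g\in\mathbb R^n$ by
\begin{equation}
\widehat H_{ij}=\frac{K(y_i,y_j)-1}{n}\quad(i\ne j),\qquad\widehat H_{ii}=0,\qquad\hat g_i=\frac{g(y_i)}{\sqrt n}.\label{Hhat}
\end{equation}
Let $\widehat L(f)$ be $L(f;\widehat H,\hat g)$, with the $a_k$ computed at $\hat q_n$. Its conditional law given the data is obtained from one eigendecomposition of $\widehat H$.

\begin{theorem}\label{Plug}
Under $H_0$ and Assumption~\ref{A}, for each $f\in C^\infty(\mathbb R)$, the bounded Lipschitz distance between the law of $\widehat G_n(f)$ and the conditional law of $\widehat L(f)$ tends to zero in probability.
\end{theorem}

\begin{proof}
We show that, for each $k\ge0$,
\begin{equation}
\tr\widehat H^{k+2}-\tr H^{k+2}\to0,\qquad\hat g\T\widehat H^k\hat g-\langle g,H^kg\rangle\to0\label{mom}
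\end{equation}
in probability. These functionals are Lipschitz on bounded sets, for the Hilbert--Schmidt norm of the operator and the Hilbert norm of the vector.

First, $y_i\T y_j=\xi_i\T\xi_j-r_i-r_j$, where $r_i=\bar\xi\T\xi_i-|\bar\xi|^2/2$. We have $\sum_i(\bar\xi\T\xi_i)^2=n\bar\xi\T S_n\bar\xi$, so Theorem~\ref{LSS}(iii) gives $\sum_ir_i^2=O_P(n)$. Thus $n^{-1}\sum_i(r_i/\sqrt p)^4\to0$ in probability. By the Cauchy--Schwarz inequality, replacing $y_i$ by $\xi_i$ in (\ref{Hhat}) changes $\widehat H$ and $\hat g$ by $o_P(1)$ in the above norms. On the population side, (\ref{h}) allows us to replace the kernel $h$ by $K-1$.

Next, truncate $K-1$ and $g$ at a level $M$. By (A2), the population objects change in norm, and the sample objects change in mean square norm, by amounts that vanish as $M\to\infty$, uniformly in $n$. After truncation, the sample quantities in (\ref{mom}) are averages of bounded functions over tuples of indices. Tuples with a repeated index contribute $O(1/n)$. The average over the other tuples has the population value as its mean, and has variance $O(1/n)$. This proves (\ref{mom}).

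Pass to a subsequence along which all the population quantities in (\ref{mom}) converge. By Lemma~\ref{cont}, the law of $L(f;H,g)$ converges, and the conditional law of $L(f;\widehat H,\hat g)$ converges in probability to the same limit. Replacing $q$ by $\hat q_n$ in the $a_k$ has a negligible effect by (\ref{Lbound}). Theorem~\ref{LSS} completes the proof.
\end{proof}

From now until the Appendix, let $0<q<1$ and $f(x)=(1-1/x)^2$. Let $\widehat\Sigma$ be the sample covariance matrix of the $x_i$, with divisor $n-1$. After scaling and centring as in Jiang and Zhang (2016), Wald's score statistic is
\begin{equation}
T_n=\tr\big[(\bI-\Sigma_0\widehat\Sigma^{-1})^2\big]-p\Big\{1-\frac2{1-\hat q_n}+\frac1{(1-\hat q_n)^3}\Big\}.\label{T}
\end{equation}
We set $T_n=+\infty$ if $\widehat\Sigma$ is singular. Under $H_0$ we have $T_n=\widehat G_n(f)$. The Fourier series of the Poisson kernel and of its square give
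\begin{equation}
a_k=\frac{(-\sqrt q)^k\,(k-1+c_q)}{(1-q)^2}\quad(k\ge1),\qquad c_q=\frac{2q(2-q)}{1-q}>0.\label{ak}
\end{equation}

\begin{theorem}\label{Wald}
Suppose that $H_0$ and Assumption~\ref{A} hold, with $0<q<1$. Then $T_n\approx L(f;H,g)$, with the coefficients (\ref{ak}). If $0<\alpha<1$ and $\hat c_\alpha$ is the conditional $(1-\alpha)$ quantile of $\widehat L(f)$, then
\[
\mathrm P(T_n>\hat c_\alpha)\to\alpha.
\]
The convergence is uniform over all populations satisfying (\ref{suff}) with given $\varepsilon$ and $C$.
\end{theorem}

\begin{proof}
By Theorem~\ref{LSS}(iii) we may replace $f$ by a smooth function that agrees with it near $\mathcal I_q$. The first claim is then Theorem~\ref{LSS}(i) and (ii).

Since $a_3\ne0$, every subsequential limit of (\ref{L}) is a convolution with the nondegenerate law $N(0,6a_3^2)$. Its distribution function is therefore continuous and strictly increasing. By Theorem~\ref{Plug}, $\hat c_\alpha$ converges in probability to its $(1-\alpha)$ quantile, which gives the size. Uniformity follows because the population may depend on $n$.
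\end{proof}

For real data, the corrected statistic of Jiang and Zhang (2016) is $\mathrm{CWST}=\{T_n-\mu(f)\}/\upsilon(f)^{1/2}$, where
\[
\mu(f)=\sum_{l\ge1}a_{2l}+\beta a_2,\qquad\upsilon(f)=2\sum_{k\ge1}ka_k^2+\beta a_1^2.
\]
Summing these series with (\ref{ak}) gives their closed forms. In their model the constant $\beta\ge-2$ is the excess kurtosis of a coordinate, which equals $\E g^2-2$.

\begin{corollary}\label{Iff}
Under the conditions of Theorem~\ref{Wald}:
\begin{itemize}
\item[(i)] Some deterministic affine normalization of $T_n$ converges in law to $N(0,1)$ if and only if $\|H\|\to0$.
\item[(ii)] For a given $\beta$, $\mathrm{CWST}$ converges in law to $N(0,1)$ if and only if
\[
\|H\|\to0,\qquad\frac{\E(\xi_1\T\xi_2)^4}{p^2}\to3,\qquad\frac{\Var|\xi|^2}{p}\to\beta+2.
\]
\end{itemize}
\end{corollary}

\begin{proof}
The variables (\ref{L}) have uniformly exponential tails, so their cumulants converge along any subsequence that converges in law. If $\|H\|\to0$, all cumulants of order three or more tend to zero. Conversely, (\ref{ak}) gives $B\ge a_2>0$ on $[0,1]$. The third cumulant is thus
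\[
8\sum_j\lambda_j^3B(\lambda_j)^3+6\sum_jg_j^2A(\lambda_j)^2\lambda_jB(\lambda_j)\ge8a_2^3\max_j\lambda_j^3.
\]
Part (i) follows from the convergence of types theorem.

For (ii) we may now assume $\|H\|\to0$. Put $e_1=\E g^2-2-\beta$ and $e_2=\E K^2-3$. By Lemma~\ref{basic},
\[
\E L-\mu(f)=a_2e_1+a_4e_2+o(1),\qquad\Var L-\upsilon(f)=a_1^2e_1+2a_2^2e_2+o(1).
\]
The determinant of this linear system is
\[
2a_2^3-a_1^2a_4=q^3(1-q)^{-6}(2+6c_q+3c_q^2+c_q^3)>0.
\]
So both differences tend to zero exactly when $e_1$ and $e_2$ do.
\end{proof}

\begin{corollary}\label{Sph}
To test $\Sigma=\gamma\bI$ with $\gamma>0$ unknown, replace $\Sigma_0$ by $\hat\gamma\bI$ in (\ref{Hhat}) and (\ref{T}), where $\hat\gamma=\tr\widehat\Sigma/p$. Then Theorem~\ref{Wald} holds with $a_1$ replaced by $0$.
\end{corollary}

\begin{proof}
By scale invariance take $\gamma=1$. Then $p(\hat\gamma-1)=\widehat G_n(x)=O_P(1)$, so (\ref{mom}) is unaffected. By Taylor's formula,
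\[
\tr f(\widehat S_n/\hat\gamma)=\tr f(\widehat S_n)-F^q(xf')\,\widehat G_n(x)+o_P(1).
\]
Here $F^q(xf')=2(1-q)^{-1}-2(1-q)^{-3}=a_1/\sqrt q$. The function $x$ has first coefficient $\sqrt q$ and no higher ones, so the subtraction removes exactly $a_1$.
\end{proof}

For i.i.d.\ coordinates, the limiting variance in Corollary~\ref{Sph} is $\upsilon(f)-(\beta+2)a_1^2$. Corollary~3.2 of Jiang and Zhang (2016) uses $\upsilon(f)$, and needs this correction even for normal data.

\section{Comparison Study}\label{Ex}

We evaluate the limit for two populations that satisfy (\ref{suff}). The numbers come from the formulas above; no simulation is involved. For CWST we take $\beta=\E g^2-2$.

\begin{description}
\item[Products of signs.] Let $p=m^2$ and $\xi=u\otimes v$, with $u,v$ independent and uniform on $\{\pm1\}^m$. Then $g=0$, and (\ref{suff}) follows from the moment comparison for Rademacher chaos. The operator $\mathcal K$ is the tensor square of an operator whose nonzero eigenvalues are $1$, which is simple, and $2/m$. Hence $\|H\|\to0$, while $\E K^2\to9$. So $T_n$ is asymptotically normal, but no choice of $\beta$ makes CWST asymptotically standard normal.

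\item[Latent groups.] Split the coordinates into a fixed number $d\ge2$ of equal blocks, with projections $P_1,\dots,P_d$. Choose $j$ uniformly and let $\xi\sim N(0,dP_j)$. Here $\Var(\xi\T P_1\xi)$ is of order $p^2$, so quadratic forms do not concentrate.

By conditioning on $j$, the matrix $p^{-1}\Cov(\mathrm{vec}\,\xi\xi\T)$ is a projection of rank $d-1$ plus a matrix of norm $O(1/p)$. Also $\E g^2=2d$, $\langle g,Hg\rangle=4d^2/p$ and $\E K^2\to3d$. Let $\mu_0,\upsilon_0$ be the values of $\mu(f),\upsilon(f)$ at $\beta=0$. Then (\ref{L}) gives
\[
T_n\Rightarrow N(d\mu_0,d\upsilon_0)+B(1)\chi^2_{d-1},
\]
with independent summands.
\end{description}

\begin{table}[ht]
\caption{Limiting null laws at $q=1/2$. The second parameter of a normal law is its variance.\label{tab}}
\begin{center}
\begin{tabular}{l|l|l}
\hline
Population&Limit of $T_n$&Law used by CWST\\\hline
Normal&$N(24,1856)$&$N(24,1856)$\\
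Products of signs&$N(44,2480)$&$N(8,1712)$\\
Two groups&$N(48,3712)+64\chi^2_1$&$N(40,2000)$\\
Five groups&$N(120,9280)+64\chi^2_4$&$N(88,2432)$\\\hline
\end{tabular}
\end{center}
\end{table}

Table~\ref{tab} lists some special cases. We note three points.
\begin{description}
\item[(i)] For products of signs at $q=1/2$, the upper-tailed CWST at level $0.05$ has limiting size about $0.26$.
\item[(ii)] For $d$ groups, the mean of the limit exceeds $\mu(f)$ by $(d-1)\sum_{l\ge2}(l+1)a_{2l}$, while both standard deviations are $O(\sqrt d)$. The limiting size of CWST therefore tends to one as $d$ grows. The test of Theorem~\ref{Wald} has limiting size $\alpha$ for every fixed $d$.
\item[(iii)] Singular components are not the cause. If the $j$th group has covariance $(1-\delta)\bI+\delta dP_j$, the same computation gives $\|H\|\to\delta^2$. So $T_n$ is not asymptotically normal for any fixed $\delta\in(0,1]$.
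\end{description}

\section{Conclusion}\label{Con}

Under Assumption~\ref{A}, dependence between coordinates affects the asymptotic null law of a smooth LSS only through the pair $(H,g)$, and hence only through moments of order at most four. The features of this pair that matter can be estimated from the lengths and inner products of the observations. Wald's test can thus be calibrated without a model for the dependence. Theorem~\ref{Plug} also estimates the null laws of the likelihood ratio statistic when $q<1$, and of Rao's score statistic for every $q\in(0,\infty)$.

Some restrictions remain. Condition (A2) requires $\Var|\xi|^2=O(p)$, which excludes, for example, multivariate $t$ populations with fixed degrees of freedom. The results on Wald's statistic require $0<q<1$. We have not studied the law under alternatives.

\appendix
\section{Proofs}\label{App}
\renewcommand{\thelemma}{A.\arabic{lemma}}
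\renewcommand{\theequation}{A.\arabic{equation}}

We prove Theorem~\ref{LSS}. Assumption~\ref{A} is in force throughout.

\bigskip
\noindent$\bullet$ {\bf A bound for smooth test functions.}

\begin{lemma}\label{apriori}
There is an absolute integer $r\ge3$ such that, for each $\tau>0$,
\[
\E|G_n(f)|\le C_\tau\|f\|_{C^r}
\]
for all $n$ and all smooth $f$ supported in $[-\tau,\tau]$.
\end{lemma}

\begin{proof}
Fix $\eta_0\ge\tau+2$ so large that $8q_n\sqrt{C_0}\le\eta_0^2$ for all $n$. Let $z=s+i\eta$, with $|s|\le\tau+1$ and $0<\eta\le\eta_0$. Write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le C\eta^{-c}Y$, where $c$ is absolute and $C$ does not depend on $n$ or $z$.

Write $\xi=\xi_1$, and let $m$ be the Stieltjes transform of $F^{q_n}$. Put
\[
R=(S_n-z)^{-1},\qquad R_1=(S_n-\xi\xi\T/n-z)^{-1},\qquad Q=\xi\T R_1\xi/n,
\]
\[
\vartheta=\frac1{1+Q},\qquad b=\frac1{1+q_nm},\qquad\delta=Q-q_nm.
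\]
We have $R-R_1=-\vartheta R_1\xi\xi\T R_1/n$ and $\vartheta-b=-b\vartheta\delta$. Since $zQ$ and $zm$ have nonnegative imaginary parts, $|\vartheta|$ and $|b|$ are at most $|z|/\eta$. The Mar\v{c}enko--Pastur equation reads $m=1/(b-z)$. Its imaginary part gives
\begin{equation}
1-q_n|bm|^2=\frac{\eta|m|^2}{\operatorname{Im}m}\ge\eta|m|\ge\eta^2/C.\label{gap}
\end{equation}

\emph{Step 1: a fixed direction.} By (A1), $\E|v\T\xi|^4\le C_0|v|^4$ for every complex vector $v$. Hence $\|u\T(R-R_1)u\|_2\prec n^{-1}$ for real unit vectors $u$. It follows that $\|\E R-\E R_1\|\prec n^{-1}$. The same bound for the removal of another observation from $R_1$, together with the Efron--Stein inequality, gives $\Var(u\T R_1u)\prec n^{-1}$.

Let $D=\E R-m\bI$, and let $\rho$ be the supremum of $|u\T Du|$ over real unit vectors. The matrix $D$ is complex symmetric, so $\|D\|\le2\rho\le4/\eta$. Write $\delta=\delta_0+\delta_1$, where
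\[
\delta_0=n^{-1}\xi\T D\xi\,\mathbf 1\{|\xi|^2\le2p\}.
\]
Then
\begin{equation}
|\delta_0|\le\rho\min(|\xi|^2/n,\,2q_n),\qquad\|\delta_1\|_2\prec n^{-1/2}.\label{split}
\end{equation}
To see the second bound, note that
\begin{align*}
n\delta_1={}&\xi\T(R_1-\E R_1)\xi+\xi\T(\E R_1-\E R)\xi\\
&+m(|\xi|^2-p)+\xi\T D\xi\,\mathbf 1\{|\xi|^2>2p\}.
\end{align*}
For the first term we condition on $\xi$ and use the randomness of $R_1$. Its second moment is $\prec\E|\xi|^4/n\prec n$. The second term is $O_\prec(1)$ in $L^2$. The last two are $\prec\sqrt p\,|g(\xi)|$.

\emph{Step 2: $\rho\prec n^{-1/2}$.} We have $\bI+z\E R=\E(\vartheta R_1\xi\xi\T)$ and $1+zm=bm$. Subtracting these identities gives
\begin{equation}
u\T Du=-m\,\E\{(\vartheta-b)(u\T R_1\xi)(\xi\T u)\}+O_\prec(n^{-1}).\label{Deq}
\end{equation}
By (A1), $\|(u\T R_1\xi)(\xi\T u)\|_2\le\sqrt{C_0}/\eta$. At $\eta=\eta_0$ we have $|b\vartheta|\le2$, so (\ref{split}) and (\ref{Deq}) give
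\[
\rho\le4q_n\sqrt{C_0}\,\eta_0^{-2}\rho+Cn^{-1/2}.
\]
Thus $\rho\le Cn^{-1/2}$ at $\eta=\eta_0$.

For general $\eta$, write
\[
\vartheta-b=-b^2\delta_0+(b^2\vartheta\delta\delta_0-b\vartheta\delta_1).
\]
The bracket has $L^2$ norm $\prec\rho^2+n^{-1/2}$. Since $\delta_0$ depends only on $\xi$, in its contribution to (\ref{Deq}) we may replace $R_1$ by $\E R_1=m\bI+O_\prec(\rho+n^{-1})$. Therefore
\[
u\T Du=b^2m^2\,\E\{\delta_0(u\T\xi)^2\}+O_\prec(\rho^2+n^{-1/2}).
\]
The expectation has modulus at most
\[
\frac\rho n\E\{|\xi|^2(u\T\xi)^2\}\le\rho(q_n+Cn^{-1/2}).
\]
By (\ref{gap}) we obtain
\begin{equation}
\rho\le\Lambda(\rho^2+n^{-1/2}),\qquad\Lambda=C\eta^{-c}.\label{quad}
\end{equation}

Enlarge $C$ so that $\rho<2\Lambda n^{-1/2}$ at $\eta_0$. On the interval of $\eta$ where $4\Lambda^2<\sqrt n$, inequality (\ref{quad}) excludes $\rho=2\Lambda n^{-1/2}$. By continuity in $\eta$, we have $\rho<2\Lambda n^{-1/2}$ on that interval. For the remaining $\eta$, we have $\rho\le2/\eta\le8\Lambda^2\eta^{-1}n^{-1/2}$. Hence $\rho\prec n^{-1/2}$, and (\ref{split}) gives $\|\delta\|_2\prec n^{-1/2}$.

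\emph{Step 3: the trace.} Now let $|s|\le\tau$ and $\eta\le1$. Cauchy's formula gives $\|\delta'\|_2\prec n^{-1/2}$ for the derivative in $z$. Thus $\tr R-\tr R_1=-\vartheta Q'$ is within $O_\prec(n^{-1/2})$, in $L^2$, of the constant $-bq_nm'$. The Efron--Stein inequality gives $\Var(\tr R)\prec1$.

For the mean, $p+z\E\tr R=n(1-\E\vartheta)$ and $p+zpm=n(1-b)$. Also $n\E\delta=\tr D+O_\prec(1)$. Hence
\[
z\tr D=nb^2\E\delta-nb^2\E(\vartheta\delta^2)=b^2\tr D+O_\prec(1).
\]
Since $z-b^2=-(1-q_nb^2m^2)/m$, inequality (\ref{gap}) shows that $\tr D\prec1$. We have proved that $\E|\tr R-pm|\le C\eta^{-c}$. The lemma follows from the Helffer--Sj\"ostrand formula, applied with an almost analytic extension $\tilde f$ satisfying $|\bar\partial\tilde f|\le C\|f\|_{C^r}|\eta|^{r-1}$, where $r\ge c+1$.
\end{proof}

\bigskip
\noindent$\bullet$ {\bf Expansion of the characteristic polynomial.}

\medskip
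In this part power series are formal, and limits are taken coefficient by coefficient. For $p\times p$ matrices define the symmetric multilinear form
\[
\mathcal D_k(A_1,\dots,A_k)=\sum_{\sigma\in\mathfrak S_k}\operatorname{sgn}(\sigma)\prod_{\text{cycles }(i_1\cdots i_l)\text{ of }\sigma}\tr(A_{i_1}\cdots A_{i_l}).
\]
Put $\Delta_i=\xi_i\xi_i\T-\bI$, $U_0=1$ and
\[
U_j=(np)^{-j/2}\sum_{i_1<\dots<i_j}\mathcal D_j(\Delta_{i_1},\dots,\Delta_{i_j}).
\]
The value $\mathcal D_k(\xi_1\xi_1\T,\dots,\xi_k\xi_k\T)$ is the Gram determinant of $\xi_1,\dots,\xi_k$. Also
\[
\mathcal D_k(A_1,\dots,A_{k-1},\bI)=(p-k+1)\,\mathcal D_{k-1}(A_1,\dots,A_{k-1}),
\]
because $k$ is either a fixed point or is inserted into a cycle in one of $k-1$ places. Expand $\det(\bI-uS_n)$ in Gram determinants and substitute $\xi_i\xi_i\T=\bI+\Delta_i$. This gives the exact identity
\begin{equation}
\det(\bI-uS_n)=\sum_j(-u\sqrt{q_n})^j\ell_j(u)\,U_j,\label{det}
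\end{equation}
where, with falling factorials,
\[
\ell_j(u)=\sum_l\frac{(n-j)_l(p-j)_l}{l!}\Big(-\frac un\Big)^l.
\]

Let $\partial=u\,d/du$. Comparison of coefficients shows that
\begin{equation}
\partial\ell_j=-\frac un(n-j)(p-j)\ell_{j+1}=-\frac un(n-j-\partial)(p-j-\partial)\ell_j.\label{ode}
\end{equation}
Hence $w_j=-\partial\ell_j/(n\ell_j)$ satisfies
\[
w_j=u\big\{(1-j/n+w_j)(q_n-j/n+w_j)-n^{-1}\partial w_j\big\}.
\]
This equation determines each coefficient of $w_j$ as a polynomial in $q_n$ and $1/n$. At $1/n=0$ it becomes $w=u(1+w)(q_n+w)$, which is the equation of the moment series $w=q_n\sum_{k\ge1}F^{q_n}(x^k)u^k$.

Define the series $t=\sqrt q\,u+\cdots$ by
\[
1/u=1+q+\sqrt q\,(t+1/t).
\]
Then $w$ and all the $w_j$ tend to $\sqrt q\,t$. Expanding to first order in $1/n$ gives
\[
n(w_0-w)\to\frac{-u\,\partial(\sqrt q\,t)}{1-u(1+q+2\sqrt q\,t)}=\frac12\partial\log(1-t^2).
\]
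Together with (\ref{ode}), this yields
\begin{equation}
\frac{u\sqrt{q_n}\,\ell_{j+1}}{\ell_j}\to t,\qquad
\log\ell_0-pF^{q_n}\{\log(1-ux)\}\to-\frac12\log(1-t^2).\label{lag}
\end{equation}

Let $C_k$, $k\ge1$, be the polynomial with $C_k(1+q+2\sqrt q\cos\theta)=2\cos k\theta$. Its coefficient $a_k$ is one and all its other coefficients vanish. Up to a term free of $x$, $\log(1-ux)$ equals $-\sum_kt^kC_k(x)/k$. Define fixed polynomials $Y_k(U)$ in $U_1,\dots,U_k$ by
\begin{equation}
\sum_{k\ge1}\frac{t^k}kY_k(U)=\frac12\log(1-t^2)-\log\sum_{j\ge0}(-t)^jU_j.\label{Y}
\end{equation}
We shall see below that each $U_j$ is bounded in $L^2$. Since $G_n(1)=0$, formulas (\ref{det}) and (\ref{lag}) then give
\begin{equation}
G_n(C_k)=Y_k(U)+o_P(1).\label{GY}
\end{equation}

\bigskip
\noindent$\bullet$ {\bf The cycle kernels.}

\medskip
Let $h_k=p^{-k/2}\tr(\Delta_1\cdots\Delta_k)$, viewed as a function of $\xi_1,\dots,\xi_k$. Thus $h_1=g$ and $h_2=h$. Each $h_k$ is \emph{degenerate}, meaning that its mean in any one variable is zero. For a nonempty proper subset $V$ of the variables, let $\|h_k\|_V$ be the supremum of $|\E(h_k\phi\psi)|$. Here $\phi$ depends on the variables in $V$, $\psi$ depends on the others, and $\|\phi\|_2=\|\psi\|_2=1$.

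\begin{lemma}\label{cyc}
For each $k$, $h_k^2$ is uniformly integrable over $n$. For $k\ge3$ we have $\|h_k\|_V\to0$ for every $V$, and
\[
\sum_{\pi\in\mathfrak S_k}\langle h_k,h_k\circ\pi\rangle=v_k+o(1),\qquad v_k:=2k(1+\tr H^k).
\]
\end{lemma}

\begin{proof}
For $k\le2$, use (A2) and (\ref{h}). Let $k\ge3$. Put $\kappa(x,y)=x\T y/\sqrt p$ and $c_k=\prod_{i=1}^k\kappa(\xi_i,\xi_{i+1})$, with indices modulo $k$. Then $\|c_k\|_2^2=\tr\mathcal K^k$. The kernel $h_k$ is obtained by centring $c_k$ in every variable. The mean of $c_k$ in one variable is $p^{-1/2}c_{k-1}$ in the other variables, so $\|h_k-c_k\|_2\to0$. We may therefore work with $c_k$.

Replace any set of the factors $\kappa$ by $\kappa\mathbf 1\{K\le M\}$. The trace of a product of two or more operators is at most the product of their Hilbert--Schmidt norms. Hence the squared $L^2$ error is at most
\[
k\,\|K\mathbf 1\{K>M\}\|_2\,\|K\|_2^{k-1}.
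\]
By (A2) this vanishes as $M\to\infty$, uniformly in $n$. Truncating all the factors proves uniform integrability.

The coordinates of $\xi$ are orthonormal in $L^2$, so the operator with kernel $\kappa$ has norm $p^{-1/2}$. Given $V$, choose an edge of the cycle that joins $V$ to its complement, and truncate all the other factors. Since $k\ge3$, no other factor contains both ends of this edge. Integrate over these two variables first, and then use the Cauchy--Schwarz inequality in the others. The truncated kernel has $\|\cdot\|_V\le M^{(k-1)/2}p^{-1/2}$. Letting $n\to\infty$ and then $M\to\infty$ gives $\|c_k\|_V\to0$.

The $2k$ permutations that preserve the cycle each contribute $\tr\mathcal K^k$. For any other $\pi$, some edge of the cycle is absent from the permuted cycle. Truncating all other factors in both cycles shows in the same way that $\langle c_k,c_k\circ\pi\rangle\to0$. Lemma~\ref{basic} completes the proof.
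\end{proof}

\bigskip
\noindent$\bullet$ {\bf Proof of (i) for polynomials.}

\medskip
For a degenerate kernel $\Phi$ of order $k$, put
\[
J(\Phi)=n^{-k/2}\sum_{i_1,\dots,i_k\text{ distinct}}\Phi(\xi_{i_1},\dots,\xi_{i_k}).
\]
Let $W(\Phi)$ be the multiple Wiener--It\^o integral of $\Phi$, for an isonormal process on the mean-zero functions in $L^2$. Both variables have second moment at most $k!\|\Phi\|_2^2$. We use three standard facts (Janson, 1997).
\begin{itemize}
\item[(a)] The product $W(\Phi)W(\Psi)$ is the sum of $W$ applied to the contractions of $\Phi\otimes\Psi$. The sum runs over all partial matchings of the variables of $\Phi$ with those of $\Psi$.
\item[(b)] A mixed moment of such integrals is the sum of the complete contractions over all pairings with no pair inside one kernel.
\item[(c)] On chaoses of bounded order, all $L^r$ norms with $2\le r<\infty$ are equivalent, with constants that do not depend on the underlying space.
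\end{itemize}
Counting permutations by cycle type gives
\begin{equation}
\sum_j(-t)^jU_j=J\Big(\exp_\otimes\Big\{-\sum_{k\ge1}\frac{t^kh_k}k\Big\}\Big),\label{gen}
\end{equation}
where powers are tensor powers and $J$ acts term by term. In particular $U_j$ is bounded in $L^2$, as was claimed. Define $U_j^*$ by the same formula with $W$ in place of $J$.

\emph{Step 1: comparison of moments.} Each kernel $\Phi$ in (\ref{gen}) has a uniformly integrable square, by Lemma~\ref{cyc}. Truncate it at $\log n$ and centre it again in every variable, obtaining $\tilde\Phi$. Then $\|\tilde\Phi-\Phi\|_2\to0$ and $|\tilde\Phi|\le C\log n$. Let $\widetilde U_j$ be the resulting version of $U_j$. We have $Y_k(\widetilde U)-Y_k(U)\to0$ in probability.

Expand a mixed moment of the variables $J(\tilde\Phi)$ according to which sample indices coincide. If an index occurs only once, the term vanishes by degeneracy. The remaining terms in which some index occurs three times or more contribute $O(n^{-1/2}\log^Cn)$. What is left are the pairings in (b), each with weight $1+O(1/n)$. By (c), replacing $W(\tilde\Phi)$ by $W(\Phi)$ changes moments by $o(1)$. Hence each mixed moment of the $Y_k(\widetilde U)$ differs by $o(1)$ from that of the $Y_k(U^*)$.

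\emph{Step 2: cycles of length at least three.} Put $N_k^*=W(h_k)$ for $k\ge3$. Let $\Psi$ be a tensor product of a fixed number of factors. Each factor is either some $h_l$ with $l\ge3$, or a kernel of order one or two with bounded norm. Apply (a) to $N_k^*W(\Psi)$. By Lemma~\ref{cyc}, a contraction tends to zero in norm in each of the following cases.
\begin{itemize}
\item Only a nonempty proper subset $V$ of the variables of $h_k$ is matched. The norm is at most $\|h_k\|_V\|\Psi\|_2$.
\item All variables of $h_k$ are matched, and they go to at least two factors. The same bound holds, with $V$ the set matched to one of these factors.
\item All variables go to one factor $h_l$ with $l>k$. The norm is at most $C\|h_l\|_V$, with $V$ the set of matched variables of $h_l$.
\end{itemize}
Suppose that $\Psi$ has $d_k$ factors $h_k$, and let $\Psi'$ be $\Psi$ with one of them removed. We conclude that
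\[
W(h_k\otimes\Psi)=N_k^*W(\Psi)-d_kv_kW(\Psi')+o(1)
\]
in every $L^r$, where the middle term is absent if $d_k=0$. This is the recursion of the Hermite polynomials $\mathrm{He}_d(\cdot\,;v_k)$ with variance $v_k$. By induction, if $\psi$ is a tensor product of kernels of orders one and two with bounded norms, then
\begin{equation}
W\Big(\psi\otimes\bigotimes_{k\ge3}h_k^{\otimes d_k}\Big)=W(\psi)\prod_{k\ge3}\mathrm{He}_{d_k}(N_k^*;v_k)+o(1).\label{herm}
\end{equation}

The left side has mean zero unless all $d_k$ vanish. By (a), any product of integrals of orders one and two, with kernels of bounded norm, is a linear combination of such $W(\psi)$ with bounded coefficients. Therefore, in mixed moments with these integrals, the $N_k^*$ may be replaced by independent $N(0,v_k)$ variables that are independent of the isonormal process. The error is $o(1)$.

\emph{Step 3: cycles of length one and two.} Let $\phi_j$ be an orthonormal eigenbasis of $H$ and put $Z_j=W(\phi_j)$. For the moment let $\lambda_j$ be the eigenvalues themselves. For $\Phi\in\mathcal H^{\otimes k}$, the integral $W(\Phi)$ is the mean of $\langle\Phi,(Z+iZ')^{\otimes k}\rangle$ over an independent copy $Z'$ of $Z$. A one-dimensional Gaussian integral gives
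\[
W\big(\exp_\otimes\{-tg-t^2h/2\}\big)=\prod_j\frac1{\sqrt{1-t^2\lambda_j}}\exp\Big\{-\frac{t^2g_j^2+2tg_jZ_j+t^2\lambda_jZ_j^2}{2(1-t^2\lambda_j)}\Big\}.
\]
By (\ref{herm}) and the generating function of the Hermite polynomials, $\sum_j(-t)^jU_j^*$ equals this product times
\[
\prod_{k\ge3}\exp\Big\{-\frac{t^kN_k^*}k-\frac{t^{2k}v_k}{2k^2}\Big\},
\]
up to $o(1)$ in each coefficient. Insert this in (\ref{Y}) and put $N_1^*=N_2^*=0$. Up to $o(1)$ in every $L^r$, we find
\begin{align*}
Y_{2l+1}(U^*)={}&(2l+1)\sum_jg_j\lambda_j^lZ_j+N_{2l+1}^*,\\
Y_{2l}(U^*)={}&l\sum_j\lambda_j^l(Z_j^2-1)+N_{2l}^*+l\sum_jg_j^2\lambda_j^{l-1}\\
&-1+(l-1)\tr H^l+2(1+\tr H^l)\mathbf 1\{l\ge3\}.
\end{align*}

By Lemma~\ref{basic}, only boundedly many eigenvalues exceed one, and they do so by $O(p^{-1/2})$. Moving them to one changes these expressions by $o(1)$. After the replacement allowed by Step~2, the expressions are exactly the variables $L(C_k;H,g)$. These have uniformly exponential tails, so their subsequential joint limits are determined by their moments. Step~1 and (\ref{GY}) now prove (i) for every polynomial.

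\bigskip
\noindent$\bullet$ {\bf Proof of (i) for smooth functions, and of (iii) for $S_n$.}

\medskip
Choose a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[0,(1+\sqrt q)^2+1]$. For large $n$,
\[
\tr\{S_n(\bI-\chi(S_n))\}=G_n(x)-G_n(x\chi).
\]
The right side is $O_P(1)$, by Lemma~\ref{apriori} and the polynomial case. The left side is a sum of nonnegative terms over the eigenvalues. Hence $\|S_n\|=O_P(1)$.

Given $\varepsilon>0$, take $\tau>(1+\sqrt q)^2+1$ with $\mathrm P(\|S_n\|>\tau)<\varepsilon$ for all $n$. Let $\chi_\tau$ be smooth, compactly supported and equal to one on $[0,\tau]$. For a polynomial $P$ and large $n$, on the event $\|S_n\|\le\tau$ we have
\[
G_n(f)=G_n(P)+G_n\{(f-P)\chi_\tau\}.
\]
We can choose $P$ so that $\|(f-P)\chi_\tau\|_{C^r}$ is arbitrarily small. Lemma~\ref{apriori} then controls the last term, and (\ref{Lbound}) controls $L(f-P;H,g)$, both uniformly in $n$. This proves (i).

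For (iii), shrink the given neighbourhood so that it excludes $0$ if $q\ne1$. Take a smooth $f\ge0$ that vanishes near $\mathcal I_q$ and equals one outside the neighbourhood. All its $a_k$ vanish, so $G_n(f)\to0$ in probability. For large $n$, $G_n(f)$ is the sum of $f$ over the $\min(p,n)$ largest eigenvalues, because any other eigenvalues are zero and cancel the atom of $F^{q_n}$. This sum bounds the number of those eigenvalues outside the neighbourhood, which proves (iii) for $S_n$.

\bigskip
\noindent$\bullet$ {\bf Proof of (ii), and of (iii) for $\widehat S_n$.}

\medskip
We have $\widehat S_n=\frac n{n-1}(S_n-\bar\xi\bar\xi\T)$. On the event $\|S_n\|\le\tau$, the absolute differences between the ordered eigenvalues of $S_n$ and $\widehat S_n$ sum to at most $C\tau$. With $f_1(x)=\{f(x)-f(0)\}/x$,
\[
F^q(f)=f(0)+\frac2\pi\int_0^\pi f_1(1+q+2\sqrt q\cos\theta)\sin^2\theta\,d\theta,
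\]
which is locally Lipschitz in $q>0$. Thus $|\widehat G_n(f)-G_n(f)|\le C_\tau\|f\|_{C^2[0,2\tau]}$ on that event. It is therefore enough to prove (ii) for polynomials.

Fix $z$ in the upper half plane, and use the notation of Lemma~\ref{apriori}. Put $v=\bar\xi-\xi_1/n$ and $\zeta=\xi_1\T R_1v$. By (A1), each coordinate of $v$ has fourth moment $O(n^{-2})$. Hence $\E|v|^4=O(1)$ and $\E|\zeta|^4=O(1)$. Also $\E\zeta=0$. The formula for $R-R_1$ gives
\[
\xi_1\T R\bar\xi=\vartheta\zeta+1-\vartheta,\qquad
\bar\xi\T R\bar\xi-v\T R_1v=\frac\vartheta n(2\zeta+Q-\zeta^2).
\]
Since $\|\vartheta-b\|_2\to0$, the first identity and exchangeability give $\E\,\bar\xi\T R\bar\xi=1-b+o(1)$. The second identity and the Efron--Stein inequality give $\Var(\bar\xi\T R\bar\xi)=O(1/n)$. By (iii) for $S_n$, it follows that every $\bar\xi\T S_n^j\bar\xi$ converges in probability to a constant depending only on $j$ and $q$.

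For a polynomial $f$, the difference $\tr f(S_n-\bar\xi\bar\xi\T)-\tr f(S_n)$ is a fixed polynomial in these quantities. The factor $n/(n-1)$ adds $qF^q(xf')+o_P(1)$. The deterministic term $p\{F^{\hat q_n}(f)-F^{q_n}(f)\}$ also converges. So $\widehat G_n(f)-G_n(f)$ converges in probability to a constant that does not depend on the population.

For normal data, $\widehat S_n$ has the law of the uncentred sample covariance matrix of $n-1$ observations. By (i), $\widehat G_n(f)$ and $G_n(f)$ then have the same limit law, so the constant is zero. This proves (ii). Applying (ii) to the function used in the proof of (iii) for $S_n$ gives (iii) for $\widehat S_n$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bai, Z.D., Jiang, D., Yao, J.-F., Zheng, S., 2009. Corrections to LRT on large-dimensional covariance matrix by RMT. Ann. Statist. 37, 3822--3840.

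Bai, Z.D., Silverstein, J.W., 2004. CLT for linear spectral statistics of large-dimensional sample covariance matrices. Ann. Probab. 32, 553--605.

Bai, Z.D., Yin, Y.Q., 1993. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Ann. Probab. 21, 1275--1294.

Bai, Z.D., Zhou, W., 2008. Large sample covariance matrices without independence structures in columns. Statist. Sinica 18, 425--442.

Bordenave, C., Chafa\"{\i}, D., Garc\'{\i}a-Zelada, D., 2022. Convergence of the spectral radius of a random matrix through its characteristic polynomial. Probab. Theory Related Fields 182, 1163--1181.

Chafa\"{\i}, D., Tikhomirov, K., 2018. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. Probab. Theory Related Fields 170, 847--889.

Chen, C.-F., Garza-Vargas, J., Tropp, J.A., van Handel, R., 2024. A new approach to strong convergence. arXiv:2405.16026.

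Dynkin, E.B., Mandelbaum, A., 1983. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. Ann. Statist. 11, 739--745.

Gu\'edon, O., Lytova, A., Pajor, A., Pastur, L., 2013. The central limit theorem for linear eigenvalue statistics of the sum of independent matrices of rank one. arXiv:1310.2506.

Haagerup, U., Thorbj{\o}rnsen, S., 2005. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. Ann. of Math. 162, 711--775.

Hachem, W., Loubaton, P., Najim, J., 2008. A CLT for information-theoretic statistics of Gram random matrices with a given variance profile. Ann. Appl. Probab. 18, 2071--2130.

Hu, J., Li, W., Liu, Z., Zhou, W., 2019. High-dimensional covariance matrices in elliptical distributions with application to spherical test. Ann. Statist. 47, 527--555.

Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.

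Jiang, D., 2015. Tests for large dimensional covariance structure based on Rao's score test. arXiv:1510.03098.

Jiang, D., Zhang, Q., 2016. Modifications of Wald's score tests on large dimensional covariance matrices structure. arXiv:1602.08548.

Li, W., Yao, J., 2018. On structure testing for component covariance matrices of a high dimensional mixture. J. R. Stat. Soc. Ser. B 80, 293--318.

Lytova, A., 2018. Central limit theorem for linear eigenvalue statistics for a tensor product version of sample covariance matrices. J. Theoret. Probab. 31, 1024--1057.

Marcus, A.W., Spielman, D.A., Srivastava, N., 2014. Ramanujan graphs and the solution of the Kadison--Singer problem. Proceedings of the International Congress of Mathematicians, Seoul.

Najim, J., Yao, J., 2016. Gaussian fluctuations for linear spectral statistics of large random covariance matrices. Ann. Appl. Probab. 26, 1837--1887.

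Nualart, D., Peccati, G., 2005. Central limit theorems for sequences of multiple stochastic integrals. Ann. Probab. 33, 177--193.

Yaskov, P., 2016. Necessary and sufficient conditions for the Marchenko--Pastur theorem. Electron. Commun. Probab. 21.

Yin, Y., Zhou, W., 2026. Traces of complex dependence: the GHOST framework for high-dimensional covariance inference. arXiv:2605.11372.

Zheng, S., Bai, Z.D., Yao, J., 2015. Substitution principle for CLT of linear spectral statistics of high-dimensional sample covariance matrices with applications to hypothesis testing. Ann. Statist. 43, 546--591.

\endgroup
\end{document}
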